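# Optimal Condition-Number Complexity of Smooth Decentralized Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a bilevel program depends strongly on the condition number $\kappa$ of its inner problem. For second-order smooth non-convex problems, the best known deterministic bounds are $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ and $\tilde O(\kappa^{13/4}\epsilon^{-7/4})$. We show that neither is tight: the complexity is $\tilde\Theta(\kappa^{11/4}\epsilon^{-7/4})$. For convex problems, the exponent of $\kappa$ was known to lie between $3/2$ and $2$. We show that it equals $2$ when the inner objective has a Lipschitz Hessian, and $7/4$ when its third derivative is Lipschitz as well. The same exponents hold for strongly convex problems. Over networks with spectral gap $1-\sigma$, the worst-case number of communication rounds is larger by a factor $(1-\sigma)^{-1/2}$, up to logarithms. The upper bounds use only vector messages, while the lower bounds allow messages of any size.

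## 1 Introduction

In decentralized bilevel programming, $n$ agents minimize an outer objective that depends on the minimizer of an inner objective. Both objectives are averages of local functions, and agents communicate only with their neighbors. Nazari, Mousavi, Tarzanagh and Michailidis [1] proposed a penalty method for this problem that exchanges only vectors. They gave rates for strongly convex, convex and non-convex objectives. Their work raises the question of how much computation and communication these three settings require.

Even on a single machine, the answer is incomplete. Chen, Ji and Zhang [2] determined the dependence on the inner condition number $\kappa$ for quadratic inner problems and left the general case open. Zhang et al. [3] have since settled the non-convex case under first-order smoothness. This paper settles the second-order smooth non-convex case, and the convex and strongly convex cases under both first- and second-order smoothness. Its contributions are as follows.

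- **Faster rates.** If the inner objective has a Lipschitz third derivative, then the gradient and Hessian of the hyper-objective have Lipschitz constants $O(\kappa^{5/2})$ and $O(\kappa^4)$. Existing analyses use $O(\kappa^3)$ and $O(\kappa^5)$. The gain arises because convexity forces third derivatives to be small in directions of low curvature. It improves the best known non-convex complexity by a factor $\sqrt\kappa$, with no added smoothness assumption.
- **Matching lower bounds.** We prove lower bounds with no logarithmic loss for all deterministic algorithms that use gradients and Hessian-vector products. The main new tool is a hard function built on a binary tree, whose parts at different scales can be stored in the inner problem.
- **Optimal communication.** The outer problem, the inner problem and the network contribute multiplicatively to the number of communication rounds.

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the new regularity estimates, Section 4 the algorithm, and Section 5 the main theorems. Section 6 concludes. All proofs are in the Supplementary Material.

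**Notation.** Norms are Euclidean, or the induced norms of multilinear maps. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the problem parameters. No bound depends on the dimensions.

## 2 Related Work

**Bilevel Optimization.** Ghadimi and Wang [4] gave non-asymptotic rates based on the $O(\kappa^3)$ smoothness of the hyper-objective. Ji and Liang [5] obtained accelerated rates and the first lower bounds in the convex settings. The upper bound $\tilde O(\kappa^{13/4}\epsilon^{-7/4})$ is due to Yang et al. [6]. The best lower bounds we know in the settings treated here are those of [2], which use quadratic inner problems. Table 1 compares the results.

| Hyper-objective | Order $p$ | Rate | Known lower exponent | Known upper exponent | This paper |
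|---|---|---|---|---|---|
| Strongly convex | 1 | $\mu_F^{-1/2}$ | $3/2$ [2] | $2$ [5] | **2** |
| Strongly convex | 2 | $\mu_F^{-1/2}$ | $3/2$ [2] | $2$ [5] | **7/4** |
| Convex | 1 | $\epsilon^{-1/2}$ | $3/2$ [2] | $2$ [5] | **2** |
| Convex | 2 | $\epsilon^{-1/2}$ | $3/2$ [2] | $2$ [5] | **7/4** |
| Non-convex | 2 | $\epsilon^{-7/4}$ | $9/4$ [2] | $13/4$ [6] | **11/4** |

*Table 1. Exponents of $\kappa$ in the deterministic complexity, up to logarithms. The order $p$ is defined in Section 3.*

**Lower Bound Techniques.** We use the zero-chain and rotation method of Nemirovski and Yudin [7] and Carmon et al. [8]. Inserting inner chains between outer coordinates follows [2]. Replacing the coordinates of a non-convex chain by blocks is due to Zhou, as described in [2]. Auxiliary inner variables that carry part of the objective appear in [3] and in Pan and Yang [9]. The closest construction is the recursive hierarchy of [3], which gives $\tilde\Omega(\kappa^{7/2}\epsilon^{-2})$ for $p=1$. Our tree function serves a similar purpose for $p=2$ and loses only a constant factor.

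**Optimization over Decentralized Networks.** Assigning alternate links of a chain to distant agents goes back to Arjevani and Shamir [10] and Scaman et al. [11]. We apply this idea inside the inner problem. Section 5.1 compares our results with [1].

## 3 Smooth Decentralized Bilevel Optimization

With $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$, consider

$$
\min_{x\in\mathbb R^{d_1}}F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).
$$

**Assumption A (Mixing matrix).** The network is a connected undirected graph. The matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges. Moreover, $\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

**Assumption B$_p$ (Smoothness of order $p\in\{1,2\}$).** For every agent $i$:

1. $\|\nabla_yf_i\|\le1$, and the derivatives of $f_i$ of orders $1,\dots,p$ are $1$-Lipschitz.
2. The derivatives of $g_i$ of orders $1,\dots,p+1$ are $1$-Lipschitz.
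3. $g_i(x,\cdot)$ is $\mu$-strongly convex for every $x$, where $\mu=1/\kappa$.

In addition, $\|y^*(0)\|\le1$.

These are the classes of [2, Definition 2.1] with all Lipschitz constants normalized to one, except that $\nabla_xf_i$ may be unbounded. Our convex and non-convex hard instances have $\nabla_xf_i=0$. The bound on $y^*(0)$ affects only logarithms. The averages $f$ and $g$ inherit items 1–3.

An *algorithm* is deterministic and runs $N$ computation rounds and $K$ communication rounds in a prescribed order.

- In a computation round, each agent evaluates $f_i$, $g_i$, their gradients and one Hessian-vector product of $g_i$, at a point of its choice.
- In a communication round, each agent sends arbitrary messages to its neighbors.

The algorithm must work in all dimensions with the same $N$ and $K$. As in [1], its result is the average $\bar x$ of the agents' outputs.

### 3.1 The Hyper-Objective and its Properties

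Fix a point $(x,y)$ and let $H=\nabla^2_{yy}g(x,y)$. For $\zeta=(h,k)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, define the local norm

$$
|\zeta|^2:=\kappa^2\|h\|^2+\kappa\,k^\top Hk\ \ge\ \|\zeta\|^2 .
$$

The next lemma applies Glaeser's inequality for nonnegative functions [12] to the Hessian of $g$.

**Lemma 1.** Under Assumption B$_2$, for all $\zeta,\zeta'$,
$$
\|\nabla^3g(x,y)[\zeta,\zeta',\cdot]\|\le4\kappa^{-1/2}|\zeta|\,|\zeta'| .
$$

The derivatives of $y^*$ can be bounded in the local norm at no extra cost. Each occurrence of $\nabla^3g$ in them therefore gains a factor $\kappa^{-1/2}$.

**Lemma 2.** Under Assumption B$_2$, $\nabla F$ is $20\kappa^{5/2}$-Lipschitz and $\nabla^2F$ is $500\kappa^4$-Lipschitz.

Under Assumption B$_1$, $y^*$ is $\kappa$-Lipschitz and $\nabla F$ is $O(\kappa^3)$-Lipschitz [4, Lemma 2.2]. In both cases, then, $\nabla F$ has Lipschitz constant $O(\kappa^{2+1/p})$.

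## 4 The Algorithm

### 4.1 Decentralized Hyper-Gradients

Implicit differentiation gives
$$
\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf,
$$
with all derivatives taken at $(x,y^*(x))$. The agents solve the inner problem and the linear system by Nesterov's method. They form each average along a breadth-first spanning tree.

**Lemma 3.** Under Assumptions A and B$_1$, given a common point $x$ and $\delta\in(0,1]$, the agents can compute a common vector within distance $\delta$ of $\nabla F(x)$. This takes $O(\sqrt\kappa\log(\kappa(2+\|x\|)/\delta))$ computation rounds. Each is followed by $O(\log(2n)/\sqrt{1-\sigma})$ rounds of vector messages.

### 4.2 The Outer Iteration

For convex $F$ we use the following result of d'Aspremont [13]. Suppose $\nabla F$ is $\ell$-Lipschitz, a given ball of radius $R$ contains a minimizer, and gradients are known up to error $\delta$. Then $k$ steps of Nesterov's method, with all queries in the ball, give

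$$
F(x_k)-\min F\le C(\ell R^2/k^2+\delta R).\tag{1}
$$

For non-convex $F$ we use an inexact version of the restarted heavy-ball method of Marumo and Takeda [14]; see also [15]. Let $\ell$ and $M$ be Lipschitz constants of $\nabla F$ and $\nabla^2F$.

> **Algorithm 1.** Set $S=\lceil\ell^{1/2}(M\epsilon)^{-1/4}\rceil$, $b=\epsilon S/(8\ell)$ and $x_0=0$.
>
> 1. Set $w_0=0$.
> 2. For $k=0,\dots,S-1$:
>    - Compute $\hat g_k$ with $\|\hat g_k-\nabla F(x_k)\|\le\epsilon/64$, using Lemma 3.
>    - Set $w_{k+1}=w_k-\hat g_k/(2\ell)$ and $x_{k+1}=x_k+w_{k+1}$.
>    - If $\|w_{k+1}\|>b$, set $x_0\leftarrow x_{k+1}$ and return to Step 1.
> 3. Output $\frac1S\sum_{k<S}x_k$.

**Lemma 4.** Suppose $M\epsilon\le\ell^2$ and $F(0)-\inf F\le\Delta$. Algorithm 1 outputs a point with $\|\nabla F\|\le\epsilon$ after at most $S+192\,\Delta\,\ell^{1/2}M^{1/4}\epsilon^{-7/4}$ steps. Every step has length at most $\max\{b,\sqrt{3\Delta/\ell}\}$.

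## 5 Complexity Analysis

We say that a task *has complexity $\Gamma$* if both of the following hold.

- **Upper bound.** On every network, an algorithm with vector messages solves it with $N=\tilde O(\Gamma)$ and $K=\tilde O(\Gamma/\sqrt{1-\sigma})$.
- **Lower bound.** On every network, including $n=1$, every algorithm that solves it has $N\ge c\Gamma$. On the path with Metropolis weights and $n$ divisible by $3$, it also has $K\ge c\Gamma/\sqrt{1-\sigma}$, however large $N$ is.

Throughout, $\kappa$ exceeds a universal constant.

**Theorem 1 (Strongly convex).** Consider the problems satisfying Assumption B$_p$ for which $F$ is $\mu_F$-strongly convex, with $0<\mu_F\le1$, and has a minimizer of norm at most $R$. Let $\epsilon_0=\min\{\mu_FR^2,\kappa^{-1/p}\}$. For $\epsilon\le c\epsilon_0$, finding $\bar x$ with $F(\bar x)-\min F\le\epsilon$ has complexity
$$
\Gamma=\kappa^{\frac32+\frac1{2p}}\,\mu_F^{-1/2}\log(\epsilon_0/\epsilon).
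$$

**Theorem 2 (Convex).** Consider the problems satisfying Assumption B$_p$ for which $F$ is convex and has a minimizer of norm at most $R$, where $R\ge1$. For $\epsilon\le c\kappa^{-1/p}$, finding $\bar x$ with $F(\bar x)-\min F\le\epsilon$ has complexity
$$
\Gamma=\kappa^{\frac32+\frac1{2p}}\,R\,\epsilon^{-1/2}.
$$

**Theorem 3 (Non-convex).** Consider the problems satisfying Assumption B$_2$ with $F(0)-\inf F\le\Delta$, where $\Delta\ge1$. For $\epsilon\le c/\Delta^2$, finding $\bar x$ with $\|\nabla F(\bar x)\|\le\epsilon$ has complexity
$$
\Gamma=\Delta\,\kappa^{11/4}\epsilon^{-7/4}.
$$

The range of $\epsilon$ in Theorem 3 does not depend on $\kappa$. Its bound is a product of three factors,

$$
\Delta\kappa^2\epsilon^{-3/2}\ \times\ (\kappa/\epsilon)^{1/4}\ \times\ \kappa^{1/2}.
$$

They count the restarts, the steps between restarts, and the inner iterations per step. The hard instance has three nested chains of these lengths.

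### 5.1 Comparison of Communication Complexity

Each message of our algorithm contains $O(d_1+d_2)$ numbers, as in [1]. The lower bounds show that, in this oracle model, larger messages save at most logarithmic factors in the worst-case number of rounds.

The rates in [1] contain negative powers of $n$. The initial gap and squared distance in those rates are sums over the agents. When $R$ and $\Delta$ refer to the averaged problem, Theorems 1–3 show that the number of computation rounds does not decay polynomially in $n$.

## 6 Conclusion

We determined the deterministic complexity of strongly convex, convex and second-order smooth non-convex bilevel programming, up to logarithmic factors. A Lipschitz third derivative of the inner objective strictly lowers the exponent of $\kappa$ in the convex settings, but not to its value for quadratic inner problems. Our lower bounds require high dimension and do not cover randomized algorithms. The exact exponents for smoothness orders $p\ge3$ remain open.

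---

# Supplementary Material

## S1 Proofs of the Main Theorems

We first state two technical lemmas, which are proved in Section S2.

The first turns a single-level function into a hard bilevel instance. Fix a dimension $d$, a number $r$, and sets $\mathcal E,\mathcal J\subseteq\{1,\dots,d\}$ with $\mathcal J\ne\emptyset$. For $x\in\mathbb R^d$, put

$$
D(x)^2=\sum_{j\in\mathcal E}(x_{j-1}-x_j)^2,\qquad x_0:=r .
$$

Call a function on $\mathbb R^d$ *adapted* if, for each $j\in\mathcal J$, its gradient maps the span of the first $j$ coordinate vectors into itself.

**Lemma 5 (Embedding).** There are numbers $E_0\asymp\kappa^{-1/p}$ and $\Lambda_0\asymp\kappa^{2+1/p}$, depending only on $\kappa$ and $p$, and a universal $c_0>0$, with the following property. Let $0\le\mu_F\le1$ and

$$
F_0=P+\Pi-\sum_\nu a_\nu\psi_\nu+\frac{\mu_F}2\|\cdot\|^2,\qquad P:=E_0\sqrt{1+\Lambda_0D^2/E_0},
$$

where the sum is finite and $\Pi,\psi_\nu$ are smooth and adapted. Suppose that, for some $\gamma_\nu,t_\nu>0$,

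$$
\|\nabla^k\Pi\|\le c_0\kappa^k\quad(1\le k\le3),\qquad \|\nabla^k\psi_\nu\|\le\gamma_\nu\kappa^kt_\nu^{1-k}\quad(0\le k\le4),\tag{2}
$$

$$
\sum_\nu a_\nu^2\le\frac1{16},\qquad\sum_\nu\gamma_\nu\le c_0,\qquad\sum_\nu\frac{\gamma_\nu}{t_\nu^2}\le c_0\kappa.\tag{3}
$$

Consider an algorithm on any network with $N\le c_0\sqrt\kappa\,|\mathcal J|$, or on the path with $3\mid n$ and $K\le c_0n\sqrt\kappa\,|\mathcal J|$. Then there are a matrix $U$ with $d$ orthonormal columns and an instance satisfying Assumption B$_p$ such that

$$
F(x)=F_0(U^\top x)+\frac{\mu_F}2\|x-UU^\top x\|^2,\qquad (U^\top\bar x)_j=0\ \text{ for all }j>\max\mathcal J .
$$

The Laplacian $\mathcal L$ of a path with $q$ nodes has smallest positive eigenvalue

$$
4\sin^2\frac{\pi}{2q}\ \ge\ \frac4{q^2}.\tag{4}
$$

The Metropolis matrix of the path is $I-\mathcal L/3$, and its eigenvalues exceed $-1/3$. Hence $n\ge(1-\sigma)^{-1/2}$. To prove a lower bound $\Gamma$, it therefore suffices to find an $F_0$ of the required type with $\sqrt\kappa\,|\mathcal J|\ge c\Gamma$ for which no point vanishing after coordinate $\max\mathcal J$ solves the task.

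Conditions (2) and (3) allow a term that varies at scale $t_\nu/\kappa$ to have amplitude only $O(\kappa t_\nu^3)$. The usual non-convex chain has its whole amplitude at the finest scale, so it cannot be used. The second lemma supplies a replacement.

Number the $T=2^{J+1}-1$ nodes of a complete binary tree of height $J$ in post-order: left subtree, right subtree, root. Give a node $i$ of height $j$ the width $H_i=2^{j/2}$, where leaves have height $0$.

**Lemma 6 (Tree function).** There are smooth functions $R_0,\dots,R_J$ of $(u,v)\in\mathbb R^T\times\mathbb R^T$ such that, with $G=\sum_jR_j$:

(a) $0\le G\le45\cdot2^J$, all partial derivatives of $G$ are nonnegative, and $\sum_i\partial_{u_i}G\le1$.

(b) $\partial_{v_i}R_j=0$ unless $0<v_i<H_i$. Also, $\partial_{u_i}R_j=0$ if $|u_i|\ge3H_i$, or if $i>1$ and $v_{i-1}\le0$.

(c) $\|\nabla^kR_j\|\le C\,2^{j(2-k)/2}$ for $0\le k\le4$.

(d) Let $I=\{i:v_i\le H_i\}$. If $T\in I$ and $|u_i|\le2H_i$ for all $i\in I$, then $\partial_{u_i}G+\partial_{v_i}G>1/15$ for some $i\in I$.

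### S1.1 Proof of Theorem 1

*Upper bound.* Suppose a ball of radius $R'$ contains the minimizer. Apply (1) with $k=O(\sqrt{\ell/\mu_F})$ and $\delta=\min\{1,c\mu_FR'\}$. The resulting gap is at most $\mu_FR'^2/8$, so the new point is within $R'/2$ of the minimizer. Repeat $O(\log(\mu_FR^2/\epsilon))$ times, and use $\ell=O(\kappa^{2+1/p})$ and Lemma 3.

*Lower bound.* Set
$$
k=\big\lceil\sqrt{\Lambda_0/\mu_F}\,\big\rceil,\qquad \Delta_0=\min\{\mu_FR^2/2,\,E_0\}\asymp\epsilon_0,\qquad s=\Big\lfloor\frac1{12}\log\frac{\Delta_0}{3\epsilon}\Big\rfloor\ge1 .
$$
Take $d=2sk$, $\mathcal E=\{1,\dots,d\}$, $\mathcal J=\{1,\dots,sk\}$ and $r=\sqrt{\Delta_0/(\mu_Fk)}$. Let $F_0=P+\frac{\mu_F}2\|\cdot\|^2$. The function $P$ is the norm of an affine map, so $F_0$ is $\mu_F$-strongly convex.

The point $x_j=r(1-j/k)_+$ shows that
$$
\min F_0-E_0\le\frac{\Lambda_0r^2}{2k}+\frac{\mu_Fkr^2}2\le\Delta_0 .
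$$
Hence the minimizer $x^*$ satisfies $\|x^*\|\le R$ and $P(x^*)\le2E_0$.

Put $\Lambda_1=\Lambda_0E_0/P(x^*)\ge\Lambda_0/2$. The optimality conditions are
$$
x^*_{j-1}-2x^*_j+x^*_{j+1}=\frac{\mu_F}{\Lambda_1}x^*_j,\qquad x_0^*=r,\quad x^*_{d+1}=x^*_d .
$$
Define $\tau>0$ by $2(\cosh\tau-1)=\mu_F/\Lambda_1$. Then $\tau\le\sqrt{2\mu_F/\Lambda_0}\le3/k$, and
$$
x^*_j=r\,\frac{\cosh((d+\frac12-j)\tau)}{\cosh((d+\frac12)\tau)}\ge re^{-j\tau}\ge re^{-6s}.
$$
If $x$ vanishes after coordinate $sk$, strong convexity gives
$$
F_0(x)-\min F_0\ge\frac{\mu_F}2\,sk\,r^2e^{-12s}\ge\frac{\Delta_0}2e^{-12s}>\epsilon .
$$
Lemma 5 applies with $|\mathcal J|=sk$. $\square$

### S1.2 Proof of Theorem 2

*Upper bound.* Use (1) with $k=O(R\sqrt{\ell/\epsilon})$ and $\delta=c\epsilon/R$, together with Lemma 3.

*Lower bound.* Let $d$ be the largest even integer not exceeding $R\sqrt{\Lambda_0/(3\epsilon)}$. Take $\mathcal E=\{1,\dots,d\}$, $\mathcal J=\{1,\dots,d/2\}$, $r=R/\sqrt d$ and $F_0=P$. This function is convex, and its minimizer $r\mathbf 1$ has norm $R$.

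If $x_d=0$, the Cauchy–Schwarz inequality gives $D(x)^2\ge r^2/d=R^2/d^2$. Since $\sqrt{1+t}-1\ge0.4\min\{1,t\}$ for $t\ge0$,
$$
F_0(x)-\min F_0\ge0.4\min\{E_0,\ \Lambda_0R^2/d^2\}>\epsilon .
$$
Lemma 5 completes the proof. $\square$

### S1.3 Proof of Theorem 3

*Upper bound.* Apply Lemma 4 with $\ell=20\kappa^{5/2}$ and $M=500\kappa^4$. It gives $O(\Delta\kappa^{9/4}\epsilon^{-7/4})$ steps, and all iterates have polynomially bounded norm. By Lemma 3, each step costs $\tilde O(\sqrt\kappa)$ computation rounds and $\tilde O(\sqrt{\kappa/(1-\sigma)})$ communication rounds.

*Lower bound.* We fix a large universal constant $C_1$ below. The constant $c$ in the hypothesis $\epsilon\le c/\Delta^2$ is chosen afterwards.

**Step 1: the function.** Set
$$
\eta=120\epsilon,\qquad h=\frac{C_1\sqrt\epsilon}{\kappa^2},\qquad q=\Big\lfloor\sqrt{\frac{\Lambda_0h}{26\eta}}\Big\rfloor\asymp\Big(\frac\kappa\epsilon\Big)^{1/4}.
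$$
Let $J$ be the largest integer with $45\,\eta h\,2^J\le\Delta$. Then $T=2^{J+1}-1\asymp\Delta\kappa^2\epsilon^{-3/2}$.

Split $x\in\mathbb R^{3qT}$ into consecutive blocks $x^1,\dots,x^T\in\mathbb R^{3q}$. Let $\mathcal E$ consist of all coordinates except the first of each block. Then $D(x)^2=x^\top\mathcal Lx$, where $\mathcal L$ is block diagonal with path Laplacians as blocks. Let $\mathcal J$ be the union of the middle thirds of the blocks, so that
$$
\sqrt\kappa\,|\mathcal J|=\sqrt\kappa\,qT\asymp\Delta\kappa^{11/4}\epsilon^{-7/4}.
$$

Let $e,e'\in\mathbb R^{3q}$ be the indicators of the first and last thirds, scaled to unit norm. Define
$$
u_i=\frac{\langle e,x^i\rangle}h,\qquad v_i=\frac{\langle e',x^i\rangle}h,\qquad Q=\sum_i\frac{v_i^2}{H_i},\qquad E=16\sum_iH_i\asymp2^J,
$$
and
$$
F_0=P+\Pi-\eta h\,G(u,v),\qquad \Pi=\frac{\eta hE}{30}\sqrt{1+Q/E}.
$$
Both $P$ and $\Pi$ are minimized at $0$. Lemma 6(a) therefore gives $F_0(0)-\inf F_0\le\Delta$.

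**Step 2: the hypotheses of Lemma 5.** For $0\le j\le J$, put
$$
a_j=\frac{2^{-j/4}+2^{-(J-j)/4}}{16},\qquad\psi_j=\frac{\eta h}{a_j}R_j(u,v),\qquad t_j=\kappa h\,2^{j/2}.
$$
Then $\sum_ja_j\psi_j=\eta hG$ and $\sum_ja_j^2\le1/16$.

Suppose $x$ vanishes after a coordinate in the middle third of block $i$. Then $v_l=0$ for all $l\ge i$. By Lemma 6(b), the only partial derivatives of $R_j$ that can be nonzero are those in $u_1,\dots,u_i$ and $v_1,\dots,v_{i-1}$. Hence $\psi_j$ is adapted. So is $\Pi$, because $\partial_{v_l}Q=0$ when $v_l=0$.

The map $x\mapsto(u,v)$ has norm $1/h$. By Lemma 6(c), $\psi_j$ satisfies (2) with $\gamma_j=C\epsilon2^{j/2}/(\kappa a_j)$. Using $16a_j\ge2^{-(J-j)/4}$ in the first sum and $16a_j\ge2^{-j/4}$ in the second, we get
$$
\sum_j\gamma_j\le\frac{C\epsilon2^{J/2}}\kappa\le C(\Delta\sqrt\epsilon)^{1/2},\qquad
\sum_j\frac{\gamma_j}{t_j^2}\le\frac{C\epsilon}{\kappa^3h^2}=\frac{C\kappa}{C_1^2}.
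$$
Here $C$ does not depend on $C_1\ge1$. Thus (3) holds when $C_1$ is large and $c$ is small.

For $1\le k\le3$ we have $\|\nabla^k\Pi\|\le C\eta hE\,(h\sqrt E)^{-k}$. Since $\eta hE\asymp\Delta$ and $\kappa^2h^2E\asymp\Delta/\sqrt\epsilon\ge1$, this is at most $C\kappa^k(\Delta\sqrt\epsilon)^{1/2}$. So $\Pi$ also satisfies (2).

It remains to show that $\|\nabla F_0(x)\|>\epsilon$ whenever $v_T=0$. Suppose instead that $v_T=0$ and $\|\nabla F_0(x)\|\le\epsilon$.

**Step 3: the two ends of each block nearly agree.** Put
$$
\lambda=\frac1{30\sqrt{1+Q/E}},\qquad\Lambda_1=\frac{\Lambda_0}{\sqrt{1+\Lambda_0D^2/E_0}} .
$$
Block $i$ of $\nabla F_0(x)$ equals $\Lambda_1(\mathcal Lx)^i+\eta(\alpha_ie+\beta_ie')$, where
$$
\alpha_i=-\partial_{u_i}G,\qquad\beta_i=\lambda v_i/H_i-\partial_{v_i}G .
$$
Projecting each block onto the constant vector removes the Laplacian term. This gives $\|\alpha+\beta\|\le\sqrt3\,\epsilon/\eta\le1/60$. Equivalently,

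$$
\partial_{u_i}G+\partial_{v_i}G=\lambda v_i/H_i+\xi_i,\qquad\|\xi\|\le1/60.\tag{5}
$$

Lemma 6(a) gives $\|\alpha\|\le1$, so $\|\beta\|\le2$ and
$$
\Lambda_1\|\mathcal Lx\|\le4\eta.\tag{6}
$$

By (4), $\|\mathcal Lx\|\ge2D/(3q)$. If $\Lambda_0D^2\ge E_0$, then $\Lambda_1D\ge\sqrt{\Lambda_0E_0/2}\asymp\kappa$. The left side of (6) is then at least a constant times $\kappa/q\asymp\kappa^{3/4}\epsilon^{1/4}$, which is impossible for small $\epsilon$. Hence $\Lambda_0D^2<E_0$ and $\Lambda_1\ge\Lambda_0/2$.

The vector $e-e'$ is orthogonal to constants and has norm $\sqrt2$. By (4), (6) and the choice of $q$,
$$
|u_i-v_i|\le\frac{\sqrt2}h\cdot\frac{9q^2}4\cdot\frac{8\eta}{\Lambda_0}\le1\le H_i.\tag{7}
$$

**Step 4: the contradiction.** If $|v_i|\ge4H_i$, then $|u_i|\ge3H_i$ by (7). The left side of (5) then vanishes by Lemma 6(b), so $|v_i|=H_i|\xi_i|/\lambda$. Splitting $Q$ into these indices and the rest gives
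$$
Q\le E+\frac E{16}\cdot\frac{\|\xi\|^2}{\lambda^2}\le E+\frac{E+Q}{64}.
$$
Hence $Q\le3E$ and $\lambda\ge1/60$.

The left side of (5) is nonnegative, so $v_i\ge-H_i$ for every $i$. Now let $i$ satisfy $v_i\le H_i$. Then (7) gives $|u_i|\le2H_i$, and (5) gives
$$
\partial_{u_i}G+\partial_{v_i}G\le\frac1{30}+\frac1{60}<\frac1{15}.
$$
Since $v_T=0$, this contradicts Lemma 6(d). $\square$

## S2 Proofs of Auxiliary Lemmas

### S2.1 Proof of Lemma 1

Let $\zeta=(h,k)$ satisfy $|\zeta|=1$, and let $e$ be a unit vector. Put $\chi(t)=\nabla^2g((x,y)+te)[\zeta,\zeta]$. Since $\kappa^2\|h\|^2+\|k\|^2\le1$, we have
$$
\|h\|^2+2\|h\|\|k\|\le2/\kappa .
$$
The $yy$-block of the Hessian is positive semidefinite everywhere, so $\chi(t)\ge-2/\kappa$ for all $t$. Also $k^\top Hk\le1/\kappa$, so $\chi(0)\le3/\kappa$.

The derivative $\chi'$ is $1$-Lipschitz. Therefore, for all real $t$,
$$
-\frac2\kappa\le\chi(t)\le\frac3\kappa+t\chi'(0)+\frac{t^2}2 .
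$$
Taking $t=-\chi'(0)$ gives $|\nabla^3g[\zeta,\zeta,e]|=|\chi'(0)|\le\sqrt{10/\kappa}$.

The form $\nabla^3g[\cdot,\cdot,e]$ is symmetric, and the local norm comes from an inner product. The norm of the form is thus attained on the diagonal, which proves the claim. $\square$

### S2.2 Proof of Lemma 2

First assume that $g$ is smooth, and let $Z(x)=(x,y^*(x))$. Primes denote derivatives along a fixed unit direction. For a symmetric multilinear map on a Euclidean space, bounds on the diagonal bound the operator norm. We use the local norm at $Z(x)$, which satisfies
$$
|(0,H^{-1}b)|^2=\kappa\,b^\top H^{-1}b\le\kappa^2\|b\|^2.\tag{8}
$$

Differentiating $\nabla_yg(Z)=0$ once and using (8) gives $|Z'|\le2\kappa$. Two further differentiations give
$$
H\,y^{*\prime\prime}=-\nabla^3g[Z',Z',\cdot]_y,\qquad
H\,y^{*\prime\prime\prime}=-\nabla^4g[Z',Z',Z',\cdot]_y-3\nabla^3g[Z',Z'',\cdot]_y,
$$
where the subscript selects the $y$-component. The $x$-components of $Z''$ and $Z'''$ are zero. By (8) and Lemma 1,
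$$
|Z''|\le\kappa\cdot4\kappa^{-1/2}(2\kappa)^2=16\kappa^{5/2},
$$
$$
|Z'''|\le\kappa\big(8\kappa^3+12\kappa^{-1/2}\cdot2\kappa\cdot16\kappa^{5/2}\big)=392\kappa^4 .
$$

For general $g$, convolve with a smooth compactly supported probability density. This preserves items 2 and 3 of Assumption B$_2$, and the minimizers converge uniformly as the support shrinks. By the Arzelà–Ascoli theorem, $\nabla^2Z$ is bounded by $16\kappa^{5/2}$ and is $392\kappa^4$-Lipschitz.

Finally, $F''=\nabla^2f[Z',Z']+\langle\nabla_yf,y^{*\prime\prime}\rangle$. This is bounded by $4\kappa^2+16\kappa^{5/2}\le20\kappa^{5/2}$. Its Lipschitz constant is at most $8\kappa^3+96\kappa^{7/2}+392\kappa^4\le500\kappa^4$. $\square$

### S2.3 Proof of Lemma 3

Let $\delta'=\delta/(5\kappa^2)$. Run Nesterov's method from $0$ on $g(x,\cdot)$ to obtain $y$ within $\delta'$ of $y^*(x)$. Run it again on
$$
v\mapsto\tfrac12v^\top\nabla^2_{yy}g(x,y)v-\langle\nabla_yf(x,y),v\rangle
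$$
to obtain $v$ within $\delta'$ of the minimizer. The initial distances are at most $1+\kappa\|x\|$ and $\kappa$, which gives the stated number of rounds.

The solutions of the linear system at $y$ and at $y^*(x)$ differ by at most $\kappa(1+\kappa)\delta'$. Hence $\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)v$ is within $(2+2\kappa+\kappa^2)\delta'\le\delta$ of $\nabla F(x)$.

The number of rounds for an exact average is at most twice the diameter, which we bound as in [16]. If $\sigma=0$, the graph is complete. Otherwise, let $T_k$ be the Chebyshev polynomial of degree $k$. If two agents are more than $k$ edges apart, the corresponding entry of $T_k(W/\sigma)$ is zero. That entry is also at least $T_k(1/\sigma)/n-1$. Since $T_k(1/\sigma)\ge\frac12e^{k\sqrt{1-\sigma}}$, we get $k\le\log(2n)/\sqrt{1-\sigma}$. $\square$

### S2.4 Proof of Lemma 4

The choice of $S$ gives $Sb\le\frac12\sqrt{\epsilon/M}$. Write $\delta=\epsilon/64$, so that $S\delta=\ell b/8$.

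Suppose a pass ends without a restart, with output $\hat x$. Then $\|x_k-\hat x\|\le Sb$ for $k<S$, and $\sum_{k<S}\hat g_k=-2\ell w_S$. Expand $\nabla F(x_k)$ around $\hat x$ and average. The linear terms cancel, so
$$
\|\nabla F(\hat x)\|\le\frac{2\ell b}S+\delta+\frac M2(Sb)^2\le\frac\epsilon4+\frac\epsilon{64}+\frac\epsilon8\le\epsilon .
$$

Suppose instead that a restart occurs at step $k$, and put $\rho=\|w_{k+1}\|>b$. For $1\le j\le k$ we have $\hat g_j+\hat g_{j-1}=2\ell(w_{j-1}-w_{j+1})$. The trapezoidal rule gives
$$
F(x_j)-F(x_{j-1})\le\ell\langle w_{j-1}-w_{j+1},w_j\rangle+\delta b+Mb^3/12 .
$$
For the last step, the Lipschitz continuity of $\nabla F$ gives
$$
F(x_{k+1})-F(x_k)\le2\ell\langle w_k-w_{k+1},w_{k+1}\rangle+\delta\rho+\ell\rho^2/2 .
$$
Sum these inequalities, and use $\|w_k\|\le\rho$ and $SMb\le\ell/2$:
$$
F(x_{k+1})-F(x_0)\le\ell\langle w_k,w_{k+1}\rangle-\frac32\ell\rho^2+S\delta\rho+\frac{SMb^3}{12}\le-\frac{\ell\rho^2}3 .
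$$
Hence $\rho^2\le3\Delta/\ell$, and there are at most $3\Delta/(\ell b^2)=192\,\ell\Delta/(\epsilon S)^2$ restarts. Each pass has at most $S$ steps, which gives the stated count. $\square$

### S2.5 Proof of Lemma 5

**Step 1: inner chains.** Let $m=\lfloor\sqrt\kappa/26\rfloor$. To each coordinate $x_j$ attach a vector $y_j\in\mathbb R^{3m}$. Let $e,e'\in\mathbb R^{3m}$ be the indicators of the first and last thirds, scaled to unit norm. Define
$$
g_0(x,y)=\sum_{j=1}^d\Big[\frac1{48}\sum_{l=1}^{3m-1}(y_{j,l+1}-y_{j,l})^2+\mu\|y_j\|^2-\frac14x_j\langle e,y_j\rangle\Big].
$$
Its minimizer in $y$ is $y_j=x_j\omega$, where $\omega=\frac14(\mathcal L/24+2\mu I)^{-1}e$.

The constant eigenvector of $\mathcal L$ contributes $\kappa/24$ to both $\langle e,\omega\rangle$ and $\langle e',\omega\rangle$. By (4), the other eigenvectors contribute at most $13.5m^2\le\kappa/48$ in absolute value. So both inner products are at least $\kappa/48$. Define linear maps $A,B$ by
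$$
(Ay)_j=\frac{\langle e,y_j\rangle}{\langle e,\omega\rangle},\qquad(By)_j=\frac{\langle e',y_j\rangle}{\langle e',\omega\rangle}.
$$
They have norm at most $48/\kappa$, and $Ay=By=x$ at the minimizer. With the convention $(By)_0=r$, the affine map
$$
w(y)=\frac\kappa{96}\big((By)_{j-1}-(Ay)_j\big)_{j\in\mathcal E}
$$
is $1$-Lipschitz. At the minimizer, $\|w\|=\kappa D(x)/96$.

**Step 2: the objectives.** Add scalar inner variables $z$ and $z_\nu$. Let $s=C_0\kappa^{-1/p}$ for a large universal $C_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\varrho=\sqrt{s^2+z^2+\|w(y)\|^2}$ and
$$
g=g_0+\mu\Big(z-\frac\varrho{10}\Big)^2+\mu\sum_\nu\big(z_\nu-\chi(z_\nu/t_\nu)\,\psi_\nu(Ay)\big)^2,
$$
$$
f=\frac z2-\sum_\nu a_\nu z_\nu+\Pi(Ay)+\frac{\mu_F}2\|x\|^2 .
$$

For every $y$, the added squares vanish at
$$
z=\sqrt{(s^2+\|w(y)\|^2)/99},\qquad z_\nu=\psi_\nu(Ay),
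$$
because $|\psi_\nu|\le t_\nu$. So $g$ is minimized by the minimizer of $g_0$ together with these values. The hyper-objective is exactly $F_0$, with
$$
E_0=\frac s{2\sqrt{99}},\qquad\Lambda_0=E_0\Big(\frac\kappa{96s}\Big)^2 .
$$

**Step 3: Assumption B$_p$.** Let $\tau=z-\varrho/10$. We have $|\tau|\le1.1\varrho$, $\|\nabla\varrho\|\le1$ and $\|\nabla^2\varrho\|\le1/\varrho$. Since $\nabla^2(\tau^2)=2\nabla\tau\nabla\tau^\top+2\tau\nabla^2\tau$, it follows that
$$
\|\nabla^2(\mu\tau^2-\mu z^2)\|\le2\mu(0.2+0.01+0.11)=0.64\mu .
$$
Moreover, $\|\nabla^k\varrho\|\le C\varrho^{1-k}$ for $k\le4$, in every dimension, by homogeneity of the Euclidean norm. The Leibniz rule gives $\|\nabla^k(\mu\tau^2)\|\le C\mu s^{2-k}$ for $k=3,4$.

The $\nu$-th square, including its factor $\mu$, equals $\mu z_\nu^2+\mu(\chi^2\psi_\nu^2-2z_\nu\chi\psi_\nu)$. By (2) and $\|A\|\le48/\kappa$, the second term has $k$-th derivative at most $C\mu\gamma_\nu t_\nu^{2-k}$ for $k\le4$. Sum over $\nu$, using (3) and the Cauchy–Schwarz inequality. The totals for $k=2,3,4$ are at most $Cc_0\mu$, $Cc_0\sqrt\mu$ and $Cc_0$.

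Take $C_0$ large and $c_0$ small. The Hessian in the inner variables is then at least $(2-0.64-Cc_0)\mu I\succeq\mu I$. The derivatives of orders $3,\dots,p+2$ have norm at most $1$, and the joint Hessian has norm at most $\frac12+\frac14+3\mu\le1$. These bounds remain valid if each edge term $(y_{j,l+1}-y_{j,l})^2$ is multiplied by a weight in $[0,3]$.

The conditions on $f$ follow from (2) and (3). Finally, translate $z$ and the $z_\nu$ so that the inner minimizer at $x=0$ is zero.

**Step 4: the chain structure.** For $j\in\mathcal J$ and $m\le l<2m$, consider the coordinate subspace spanned by
$$
z,\quad\text{all }z_\nu,\quad x_1,\dots,x_j,\quad y_1,\dots,y_{j-1},\quad y_{j,1},\dots,y_{j,l}.
$$
In lexicographic order, these subspaces form a chain $V_0\subset\dots\subset V_L$ with $L=m|\mathcal J|-1$. If $V_t$ corresponds to $(j,l)$, call the term $\frac1{48}(y_{j,l+1}-y_{j,l})^2$ *link $t$*.

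On this $V_t$, the vectors $Ay$ and $w(y)$ vanish at all indices larger than $j$. Since $\Pi$ and the $\psi_\nu$ are adapted, the gradient of every term of $f$ and $g$ other than link $t$ maps $V_t$ into $V_t$. For $t<L$, the gradient of link $t$ maps $V_t$ into $V_{t+1}$. Differentiating along $V_t$ gives the same statements for Hessian-vector products whose point and vector lie in $V_t$.

Set $f_i=f$. For the bound on $N$, set $g_i=g$. For the bound on $K$, give the even-numbered links only to the first third of the path and the odd-numbered links only to the last third, each with weight $3$. All other terms are common to all agents. In both cases, the $g_i$ average to $g$ and satisfy Assumption B$_p$.

**Step 5: the adversary.** Embed the outer and inner variables isometrically in larger spaces. On the orthogonal complements, extend $f_i$ by $\frac{\mu_F}2\|x\|^2$ and $g_i$ by $\mu\|y\|^2$. This preserves Assumption B$_p$ and gives the stated $F$.

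We choose the columns of the two isometries during the run. Each new column is orthogonal to the earlier columns and to all points and vectors queried so far. Adding $O(nN+n)$ dimensions makes this possible. If the columns for $V_t$ have been fixed, every query made so far projects into $V_t$. By Step 4, the answer to an agent that does not hold link $t$ is determined by the fixed columns.

For the bound on $N$, suppose the columns for $V_t$ are fixed before a computation round. After seeing its queries, fix the new columns for $V_{t+1}$. These determine all answers. So each computation round advances $t$ by one.

For the bound on $K$, cut the run after every $(n/3)$-th communication round. This creates at most $3K/n+1$ phases. The two outer thirds of the path are $n/3+1$ edges apart, so neither can influence the other within a phase. Suppose the columns for $V_t$ are fixed at the start of a phase, and call the third that holds link $t$ its *owner*. Process the phase as follows.

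1. Answer all queries by other agents that no event at the owner in this phase can influence. These include all queries of the opposite third, and their answers use only the columns for $V_t$.
2. Fix the new columns for $V_{t+1}$.
3. Answer the remaining queries. They come from agents that do not hold link $t+1$, so their answers use only the columns for $V_{t+1}$.

So each phase advances $t$ by one.

For small $c_0$, either hypothesis of the lemma ensures that the run ends with $t\le L$. Choose all remaining columns orthogonal to the outputs as well. Then $(U^\top\bar x)_j=0$ for $j>\max\mathcal J$. $\square$

### S2.6 Proof of Lemma 6

Fix a smooth $\varphi:\mathbb R\to[0,6]$ with $0\le\varphi'\le1$, such that $\varphi'=1$ on $[-2,2]$ and $\varphi'=0$ outside $(-3,3)$. Fix a smooth nondecreasing $\theta$ that vanishes on $(-\infty,0]$, is convex on $(-\infty,\frac12]$, and satisfies $\theta(s)+\theta(1-s)=1$. Convexity and symmetry give
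$$
\min\{\theta,1-\theta\}\le\theta'.\tag{9}
$$

Write $\theta_i=\theta(v_i/H_i)$ and $\varphi_i=H_i\varphi(u_i/H_i)$. Let $A_{-1}=0$ and $A_j=2A_{j-1}+7\cdot2^{3j/4}$. Since $\sum_{j\ge0}2^{-j/4}<6.3$, we have $A_j\le45\cdot2^j$.

For a leaf $i$, set $G_i=\varphi_i$. For a node $i$ of height $j\ge1$ with children $a<b$, set
$$
G_i=(1-\theta_b)\big[(1-\theta_a)G_a+\theta_a(A_{j-1}+G_b)\big]+\theta_b\,(2A_{j-1}+\varphi_i).\tag{10}
$$
Let $G=G_T$. When (10) is expanded from the root, let $\pi_i$ be the coefficient of $G_i$. Thus $\pi_T=1$, and $\pi_i$ splits into three parts:
$$
\pi_a=\pi_i(1-\theta_b)(1-\theta_a),\qquad\pi_b=\pi_i(1-\theta_b)\theta_a,\qquad\pi_i\theta_b .
$$
The third part is the coefficient of $\varphi_i$.

**Part (a).** By induction, $0\le G_i\le A_j-2^{3j/4}$ at height $j$. The variables $v_a$ and $v_b$ occur only through $\theta_a$ and $\theta_b$ in (10). Therefore
$$
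\partial_{v_b}G\ge\pi_i\,\theta'(v_b/H_b)\,2^{(j-1)/4},\qquad
\partial_{v_a}G\ge\pi_i(1-\theta_b)\,\theta'(v_a/H_a)\,2^{(j-1)/4}.\tag{11}
$$
The variable $v_T$ does not occur. The coefficients of the $\varphi_i$ are nonnegative and sum to one, which gives the claims on $\partial_{u_i}G$.

**Parts (b) and (c).** The terms of (10) that contain neither $G_a$ nor $G_b$ add up to
$$
r_i=A_{j-1}\big[(1-\theta_b)\theta_a+2\theta_b\big]+\theta_b\varphi_i .
$$
For a leaf, put $r_i=\varphi_i$. Let $R_j$ be the sum of $\pi_ir_i$ over the nodes of height $j$. Then $G=\sum_jR_j$.

For $i>1$, the coefficient of $\varphi_i$ contains the factor $\theta_{i-1}$. Indeed, if $i$ is internal, then $i-1$ is its right child. If $i$ is a leaf, it is the first node of a right subtree whose left sibling has root $i-1$. Together with the supports of $\theta'$ and $\varphi'$, this proves (b).

For (c), fix $j$ and put $[\![R]\!]=\max_{0\le k\le4}2^{jk/2}\sup\|\nabla^kR\|$. At height $j$ we have $[\![r_i]\!]\le C2^j$. If node $a$ has height $j'\ge j$, the Leibniz rule gives, for any functions $X,Y$,
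$$
[\![(1-\theta_a)X+\theta_aY]\!]\le\big(1+C2^{(j-j')/2}\big)\max\{[\![X]\!],[\![Y]\!]\}.
$$
The function $R_j$ is built from the $r_i$ and the zero function by such mixtures, nested twice for each height $j'=j,\dots,J-1$. The product of the resulting factors is bounded by a universal constant. Hence $[\![R_j]\!]\le C2^j$.

**Part (d).** Suppose $\partial_{u_i}G+\partial_{v_i}G\le1/15$ for all $i\in I$. By (a) and (b), $\partial_{v_i}G\le1/15$ then holds for every node. By (9) and (11), at an internal node $i$ of height $j$,
$$
\pi_i\min\{\theta_b,1-\theta_b\}\le\frac{2^{-(j-1)/4}}{15},\qquad
\pi_i(1-\theta_b)\min\{\theta_a,1-\theta_a\}\le\frac{2^{-(j-1)/4}}{15}.\tag{12}
$$

Walk down from the root, stopping at a leaf or when $\theta_b\ge\frac12$. If $\theta_b<\frac12$, move to $b$ when $\theta_a\ge\frac12$, and to $a$ otherwise. Every node $l$ entered has $\theta_l<\frac12$, so the walk stays in $I$.

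Each decision keeps the larger of the two shares of the current coefficient, and (12) bounds the discarded share. At the final node $i$, the coefficient of $\varphi_i$ is therefore at least
$$
1-\frac2{15}\sum_{j\ge0}2^{-j/4}>0.16 .
$$
Since $i\in I$, we have $\varphi'(u_i/H_i)=1$. Thus $\partial_{u_i}G>0.16>1/15$, a contradiction. $\square$
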